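# Push-sum forgets: k periodic stragglers can reduce T iterations of LayUp to Õ(T^{1/(k+1)})

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous training is meant to keep slow devices from holding back fast ones. LayUp pursues this without buffers, by merging each incoming model into the receiver's model according to push-sum weights. We determine how robust this design can be when stragglers idle for a fixed number of whole iterations, and local steps precede merges within each iteration.

Sort the workers' periods, append the horizon $T$, and let $G$ be the largest ratio of consecutive entries. Fix the number of workers and a positive noise level. On worst-case smooth non-convex objectives, the smallest squared gradient norm that any worker ever reaches is of order $G^{-1/2}$, up to logarithmic factors. The lower bound covers every momentum-free choice of polynomially bounded coordinate-wise learning rates, even when all workers sample the same distribution and no message is lost. A constant learning rate attains it.

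With $k$ stragglers, the best rate that holds uniformly over their delays is therefore $\tilde\Theta(T^{-1/(2k+2)})$. One fast worker training alone achieves $T^{-1/2}$.

## 1 Introduction

Large models are trained on many devices, and these rarely run at the same speed. Distributed data parallel training (DDP) waits for the slowest device in every round. Asynchronous methods remove the wait. With a parameter server, their guarantees can be made independent of the largest delay (Mishchenko et al., 2022; Koloskova et al., 2022).

LayUp (Fokam et al., 2024) also removes the server and the message queues. Each worker stores one model and pushes it, layer by layer, to a random peer, where it is merged at once. Fokam et al. test robustness by forcing a device to idle. They also state a rate of $O(1/\sqrt{TM})$ for $M$ workers, plus terms that depend on the largest delay $\tau_{\max}$. It is natural to ask whether a better analysis, or better learning rates, could remove $\tau_{\max}$ here too.

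We show that they cannot, and we identify the rate that holds instead. An idle worker keeps receiving push-sum weight and sends none, so the weights of the busy workers decay exponentially. When the straggler wakes up, its old model outweighs theirs and replaces them. Stragglers of different speeds repeat this on different time scales.

For the execution model of Section 3, we make four contributions:

1. We prove that, for fixed $M$, every model depends non-negligibly on only $\tilde O(G)$ gradients, where $G$ is the largest gap between consecutive time scales.
2. We derive a lower bound for every profile of periods and all momentum-free, polynomially bounded learning rates. It applies to all iterates and their averages simultaneously.
3. We match this bound, up to logarithms and factors depending on $M$, using LayUp with a constant learning rate.
4. We give two extensions. One covers arbitrary memoryless optimizers in finite precision with stochastic rounding. The other limits the distance traveled by any optimizer with bounded steps, including those with momentum.

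## 2 Related Work

Push-sum is due to Kempe et al. (2003). GoSGD (Blot et al., 2018) combines it with local SGD steps, and LayUp builds on GoSGD. Gradient-push methods (Assran et al., 2019; Assran & Rabbat, 2021) divide the step by the local weight. Our lower bound includes this scaling when the resulting learning rate is capped polynomially. It is well known that a random walk on a temporal network accumulates at the least active nodes (see Moinet et al., 2019). We quantify the information that this accumulation destroys.

For decentralized methods, Even et al. (2024) obtain delay-independent rates for convex Lipschitz losses under a uniform mixing assumption. Tyurin & Richtárik (2023; 2024) give optimal time complexities for workers of unequal speed. Begunov & Tyurin (2026) show that synchronous SGD on the fastest workers is nearly optimal for fixed speeds. With a common data distribution, these optimal complexities never suffer from an additional slow worker, since it can be ignored. They therefore cannot detect the effect studied here.

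The closest negative results concern directed networks. Liang et al. (2023) prove a lower bound for static column-stochastic mixing with unrestricted memory. There, the imbalance of the weights enters logarithmically and only in the $1/T$ term. Wang et al. (2026) show that stochastic Push-Pull can lose its linear speedup on time-varying networks, with a rate still of order $T^{-1/2}$. In our buffer-free setting, the exponent of $T$ itself deteriorates.

Our proofs borrow three tools. Bounding progress through ancestors in a computation graph comes from Woodworth et al. (2018). The hard objective and its oracle come from Carmon et al. (2020) and Arjevani et al. (2023). The upper bound uses a classical Doeblin-type covariance estimate (see Sethuraman & Varadhan, 2005). The main new ingredient is Lemma 4.1. The computation graph of LayUp has depth $T$, and the lemma shows how little of it carries information.

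## 3 Methods

**Optimization problem.** The $M$ workers start at a common point $x_0$ and minimize a $K$-smooth function $f:\mathbb R^d\to\mathbb R$ with $f(x_0)-\inf f\le\Delta$. They draw independent samples $\xi$ from one distribution, and

$$\mathbb E\,g(x,\xi)=\nabla f(x),\qquad \mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad \mathbb E\|g(x,\xi)\|^2\le S^2 .$$

**Stragglers.** As in the delay experiment of Fokam et al. (Section 5.4), a straggler idles for a whole number of iterations between passes. A worker of period $\tau$ is *active* in iteration $t\in\{0,\dots,T-1\}$ if $\tau$ divides $t+1$. The distinct periods are

$$1=\tau_0<\tau_1<\dots<\tau_k\le\tau_{k+1}:=T .$$

The workers of period $\tau_j$ form *class* $j$, for $0\le j\le k$. We assume $1\le k<M\le T$ and $T\ge3$. The *largest gap* is

$$G=\max_{0\le j\le k}\ \tau_{j+1}/\tau_j .$$

### 3.1 Communication strategy

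Worker $i$ holds a model $x_t^i$ and a weight $w_t^i$, with $w_0^i=1/M$.

> **Algorithm 1: iteration $t$**
>
> 1. Each active worker computes a stochastic gradient $g_t^i$ at $x_t^i$ and takes a local step to $y_t^i$. Idle workers set $y_t^i=x_t^i$.
> 2. Each active worker picks another worker uniformly and independently. It sends this peer $y_t^i$ together with half of its weight.
> 3. Each worker, idle or not, merges what it kept with what it received:
>
> $$w_{t+1}^{m}=\sum_i w_t^iP_t(i,m),\qquad x_{t+1}^m=\sum_i\frac{w_t^iP_t(i,m)}{w_{t+1}^m}\,y_t^i. \tag{1}$$

Here $P_t(i,i)$ is $1/2$ for an active worker and $1$ for an idle one. For $m\ne i$, $P_t(i,m)$ is $1/2$ if a message from $i$ is delivered to $m$, and $0$ otherwise.

A message is delivered whenever no other sender chose the same peer. Colliding messages may be delivered, or skipped together with their weight, by any rule that depends only on the peer choices so far. This covers both LayUp's skipping and lossless push-sum.

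We call $(i,t)$ a *node*, and call it active if $i$ is active in iteration $t$. If $P_t(i,m)>0$, there is an edge from $(i,t)$ to $(m,t+1)$ carrying the coefficient of $y_t^i$ in (1). For a threshold $\theta\in(0,1)$, an edge is *strong* if its coefficient is at least $\theta$. A node is an *ancestor* of $v$ if a path leads from it to $v$. It is a *strong ancestor* if some such path uses only strong edges.

### 3.2 Layer-wise updates

LayUp leaves the order of concurrent operations open. Algorithm 1 fixes the order in which, at every layer, the local updates and sends of an iteration precede its merges. Forward and backward passes then use the same parameters, so the gradients are unbiased.

We allow local steps of the form

$$y_t^i=x_t^i-H_t^i\,g_t^i, \tag{2}$$

where $H_t^i$ is diagonal with entries of absolute value at most $\eta_{\max}$. It may depend on anything, including the entire history of all workers. LayUp uses $H_t^i=\eta I$. Subject to the cap, (2) also includes layer-wise learning rates, schedules, delay- or weight-adaptive rates, clipping, and AdaGrad.

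**Forgetting analysis.** The following heuristic explains the role of $G$. Consider one straggler of period $\tau\gg M$. After it wakes up, the weight it releases drains back within about $M$ iterations, so it records only about $M$ steps of progress. The fast workers take $\tau$ steps, and the remainder is erased at the next wake-up. No model should therefore contain more than about $\tau+MT/\tau$ steps. With several stragglers the same happens between each pair of consecutive time scales. The ratios $\tau_{j+1}/\tau_j$ then add up, although their product is $T$.

## 4 Theoretical analysis of convergence

### 4.1 Convergence results

All proofs are in Appendix A. We first bound the number of gradients that a model remembers.

**Lemma 4.1 (Forgetting).** *Let $\theta\in(0,1)$. With probability at least $1-2T^{-2}$ over the peer choices, every node has at most*

$$N_\theta=G\,\big(C_0M^4\log(T/\theta)\big)^{k+1}$$

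*active strong ancestors, where $C_0\ge1$ is a universal constant.*

The threshold enters only through its logarithm. This is why polynomially large learning rates cannot compensate for small weights.

**Theorem 4.2 (Lower bound).** *Fix any periods, any $K,\Delta>0$, any $\sigma^2\le K\Delta G$ and any $\eta_{\max}\ge1/K$. There is a problem with $S^2=\sigma^2+K\Delta$ on which the following holds for every rule (2). With probability at least $1-1/T$, every $x$ in the convex hull of all models $x_t^i$ satisfies*

$$\|\nabla f(x)\|^2\ \ge\ c\left(\frac{K\Delta}{N}+\sigma\sqrt{\frac{K\Delta}{N}}\right),\qquad N=G\,\big(CM^4\log(TK\eta_{\max})\big)^{k+1},$$

*where $c,C>0$ are universal constants.*

The convex hull contains the consensus, the best checkpoint and every average of iterates. The next result shows that $G$ is the right quantity for every profile of periods.

**Theorem 4.3 (Upper bound).** *For any periods, there is a constant learning rate $\eta\le1/K$, depending only on $M,T,G,K,\Delta,\sigma$, for which Algorithm 1 satisfies*

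$$\mathbb E\min_{i,t}\|\nabla f(x_t^i)\|^2\ \le\ C_M\left(\frac{K\Delta\log T}{G}+\sigma\sqrt{\frac{K\Delta\log T}{G}}+\frac{S^2}{T^2}\right),$$

*where $C_M$ depends only on $M$.*

For the parameters of Theorem 4.2, $S^2/T^2\le2K\Delta/G$. The two theorems thus agree up to logarithms when $M$ is fixed and $K\eta_{\max}$ is polynomial in $T$.

### 4.2 Robustness to delays

The $k+1$ ratios multiply to $T$, so $G\ge T^{1/(k+1)}$. The periods $\tau_j=\lceil T^{j/(k+1)}\rceil$ give $G\le2T^{1/(k+1)}$. Together with the two theorems, this yields the following.

**Corollary 4.4.** *Fix $M$, $k<M$, $K,\Delta,\sigma$ and $S^2=\sigma^2+K\Delta$. Allow all rules (2) with $K\eta_{\max}$ bounded by a fixed power of $T$, tuned to the periods. In the worst case over the periods of $k$ stragglers, the best guarantee on $\mathbb E\min_{i,t}\|\nabla f(x^i_t)\|^2$ is*

$$\tilde\Theta\big(T^{-1/(2k+2)}\big)\ \text{ if }\sigma>0,\qquad \tilde\Theta\big(T^{-1/(k+1)}\big)\ \text{ if }\sigma=0 .$$

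A single straggler can already turn $T^{-1/2}$ into $T^{-1/4}$. For the periods above, DDP completes about $T^{1/(k+1)}$ rounds and reaches the same exponent. LayUp's fast workers never wait, but they gain no power of $T$ over DDP.

This also limits Theorem 6.2 of Fokam et al., whose proof has every worker stepping in every iteration. Suppose it extended to idle workers, with $T$ counting full-speed iterations and $\tau_{\max}$ denoting the straggler's period. It would give $O(T^{-1/2})$ for one straggler with $\tau_{\max}=T^{1/4}$. Theorem 4.2 gives $\tilde\Omega(T^{-3/8})$ in that case, so no such extension exists.

### 4.3 Other local optimizers

In finite precision, the form (2) is unnecessary. Suppose coordinates are stored in a finite set whose diameter is at most $2^b$ times its smallest spacing. After each merge (1), every coordinate is rounded, independently and without bias, to one of its two neighbors in this set.

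Call a local step *memoryless* if it computes a representable $y_t^i$ from $x_t^i$, $i$, $t$, the peer choices, fresh randomness and one oracle call.

**Theorem 4.5.** *Consider any memoryless local step in this arithmetic, any node $(i,t)$, and $\theta=1/(2^bdT^4)$. There is a sequential randomized algorithm making at most $N_\theta$ oracle calls whose output, on every problem, is within total variation distance $2/T$ of $x_t^i$.*

Constant-probability oracle lower bounds for randomized algorithms, convex or not, therefore apply to each individual model with $N_\theta$ calls in place of $MT$.

Some restriction on memory is necessary. With one private buffer, a fast worker could run SGD there and copy the result into its model. Doing so requires long steps, and without them memory does not help the model travel.

**Theorem 4.6.** *Let the local steps be arbitrary, with any memory, subject to $\|y_t^i-x_t^i\|\le R$ in some norm. With probability at least $1-2T^{-2}$, all models satisfy*

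$$\|x_t^i-x_0\|\le C\,(k+1)M^2\,G\,R\log T,$$

*where $C$ is a universal constant.*

For example, take $M=\log_2T$ workers with periods $1,2,4,\dots,T/2$. The fastest worker takes $T$ steps, yet with high probability no model ever moves more than $O(\log^4T)$ step lengths from its initialization.

## 5 Discussion

In the execution studied here, the worst-case progress of LayUp is set by the largest gap between consecutive time scales. Gradient bias, data heterogeneity and message loss play no part in the lower bound. It arises from merging by push-sum weights into the only copy of the model. Tuning polynomially bounded learning rates cannot improve the exponent.

The results have several limits:

- The powers of $M$ are not optimized, so the bounds make no numerical prediction for the small clusters tested by Fokam et al.
- Corollary 4.4 concerns guarantees that are uniform in the delays. For fixed periods and $T\to\infty$, $G=T/\tau_k$, which is the number of rounds available to DDP.
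- Theorem 4.2 does not cover momentum, uncapped gradient-push scaling, or executions that apply an old gradient after a merge. Whether these can improve the exponent remains open.

## A Complete Proofs

### A.1 Useful facts

**Fairness.** An active worker picks a given peer, and nobody else picks that peer, with probability at least

$$\frac1{M-1}\Big(1-\frac1{M-1}\Big)^{M-2}\ge\frac1{3M}. \tag{3}$$

Let $D=\lceil15M\log T\rceil$. Call a run *fair* if, in any $D$ consecutive activations, each worker delivers a message to every other worker. By (3) and a union bound, a run is unfair with probability at most $M^2Te^{-D/(3M)}\le T^{-2}$.

**The token.** Consider a token that moves from $(i,t)$ to $(m,t+1)$ with probability $P_t(i,m)$, and is killed if it follows a skipped message. It makes a *step* whenever it visits an active node.

Start the token at a uniformly random worker and fix the peer choices. By (1), it visits $(i,t)$ with probability $w_t^i$. Conditioned on reaching a node $v$, its path read backwards is a Markov chain whose transition probabilities are the edge coefficients. Write $\Pi_v$ for this conditional law. Unrolling (1) gives

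$$x_v=x_0+\mathbb E_{\Pi_v}\sum_{u}(y_u-x_u), \tag{4}$$

where the sum runs over the steps made before $v$.

**Lemma A.1.** *Start the token at any node at time $s$, and let $n$ count its steps in iterations $s,\dots,t-1$. Suppose some worker $m$ is active at most $a$ times in these iterations. Then, conditionally on the peer choices before $s$ and averaging over the later ones,*

$$\mathbb E\,e^{n/(4M)}\le e^{2a+1}.$$

*Proof.* Let $n'$ count the steps made at workers other than $m$, so that $n\le n'+a$. At each of them, the token is sent towards $m$ with conditional probability $q=1/(2(M-1))$. Let $Z$ count how often this happens. Since $1-q+q/e\le e^{-q/2}$, the process $e^{qn'/2-Z}$ is a supermartingale.

A token sent towards $m$ is either killed or stays there until $m$ is active. Hence $Z\le a+1$, and

$$e^{n/(4M)}\le e^{qn'/2-Z}\,e^{2a+1}.$$

Taking expectations proves the claim. ∎

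**The hard function.** Let $\operatorname{prog}_\alpha(x)$ be the largest index $l$ with $|x_l|>\alpha$, or $0$ if there is none. For every $d$ there is a function $F:\mathbb R^d\to\mathbb R$ with the following properties (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2):

- **(F1)** $F(0)-\inf F\le12d$, $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- **(F2)** $\operatorname{prog}_0(\nabla F(x))\le\operatorname{prog}_{1/2}(x)+1$.
- **(F3)** If $\operatorname{prog}_1(x)<d$, then $\|\nabla F(x)\|>1$.

### A.2 Proof of the forgetting lemma

A path of strong edges could in principle climb from a very light node to a very heavy one in many small moves. We first rule this out. Put $\Gamma=M2^{MD}/\theta$.

**Lemma A.2.** *In a fair run, let $(i,t)$ be a strong ancestor of $v$, and let $(m,t)$ be any ancestor of $v$. Then $w_t^i\ge\Gamma^{-M}w_t^m$.*

*Proof.* Suppose not, and sort the weights at time $t$. Between $w_t^i$ and $w_t^m$ there are two consecutive values $a<a'$ with $a'>\Gamma a$. Color red the nodes at time $t$ of weight at least $a'$, and all their descendants. Then $v$ is red and $(i,t)$ is not. A worker that turns red stays red. Every non-red node at a time $s\ge t$ has weight at most $Ma$.

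The smallest weight of a red worker can decrease only in an iteration with an active red worker, and then by a factor of at most $2$. Suppose some worker is still not red at time $s$. By fairness, no worker has had $D$ activations while red. So at most $M(D-1)$ such iterations precede $s$, and every red node at time $s+1$ has weight at least $2^{-MD}a'$.

Every edge from a non-red node at a time $s\ge t$ to a red node therefore has coefficient at most $Ma2^{MD}/a'<\theta$. A path from $(i,t)$ to $v$ must use such an edge, which is a contradiction. ∎

Next we show that fast workers are rarely heavy while slower ones idle. Let $W_t^j$ be the total weight of classes $0,\dots,j$, and set

$$\gamma=\Gamma^{-M}2^{-D}/M,\qquad r=\lceil4M\log(eT^4/\gamma)\rceil .$$

**Lemma A.3.** *With probability at least $1-T^{-2}$, the following holds for all $j<k$. Take any interval of iterations, starting at $s$, in which all classes above $j$ are idle, and take any $a\ge\gamma W_s^j$. Then at most $(r+1)^{j+1}-1$ iterations of the interval have an active worker of weight at least $a$.*

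*Proof.* Suppose the classes above $j$ are idle for $r\tau_j$ iterations starting at $s$. A token that ends this period in classes $0,\dots,j$ has stayed in them throughout. It has made at least one step in every $\tau_j$ iterations, and hence at least $r$ steps. Applying Lemma A.1 with an idle worker gives

$$\mathbb E\big[W^j_{s+r\tau_j}/W_s^j\big]\le e^{1-r/(4M)}\le\gamma T^{-4}.$$

There are at most $T^2$ pairs $(j,s)$. By Markov's inequality, with probability at least $1-T^{-2}$, all such pairs satisfy $W^j_{s+r\tau_j}<\gamma W_s^j$.

On this event we use induction on $j$. The total $W^j_t$ does not increase during the interval, so only its first $r\tau_j$ iterations can count. For $j=0$ this is the claim.

For $j\ge1$, class $j$ is active in at most $r$ of these iterations. Removing them leaves at most $r+1$ intervals in which all classes above $j-1$ are idle. Each starts with $W^{j-1}\le W^j_s$, so the induction hypothesis applies with the same $a$. The count is at most

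$$r+(r+1)\big((r+1)^j-1\big)=(r+1)^{j+1}-1.\qquad∎$$

**Proof of Lemma 4.1.** Assume that the run is fair and that the conclusion of Lemma A.3 holds. Fix $v=(i^*,t^*)$ and let $t_j=t^*-D\tau_j$ for $1\le j\le k+1$. Note that $t_{k+1}<0$. We count the iterations that contain an active strong ancestor of $v$.

At most $D\tau_1\le DG$ of them come after $t_1$. The others lie in the ranges

$$J_j=\{t\ge0:\ t_{j+1}<t\le t_j\},\qquad 1\le j\le k.$$

For $t\in J_j$, each worker $m$ of class at most $j$ is active at least $D$ times between $t$ and $t^*$. By fairness, and because edges from a worker to itself are always present, $(m,t)$ is an ancestor of $v$. By Lemma A.2, every strong ancestor $(i,t)$ satisfies

$$w_t^i\ \ge\ \Gamma^{-M}\max_{m\text{ of class}\le j}w_t^m. \tag{5}$$

The range $J_j$ has at most $D\tau_{j+1}$ iterations. In at most $k(DG+1)$ of them, some class $j'\ge j$ is active. Removing these leaves at most $k(DG+1)+1\le3kDG$ intervals in which only classes below $j$ are active.

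Take one such interval, starting at $s$, and let $h$ be the heaviest worker of class at most $j$ at time $s$. Until $h$ has been active $D$ times in the interval, it keeps weight at least $2^{-D}w_s^h$. By then it has delivered at least this much weight to an idle worker of class $j$, which keeps it. So the maximum in (5) is at least $2^{-D}w_s^h$ throughout the interval.

Every strong ancestor in the interval thus has weight at least $\gamma W_s^{j-1}$. By Lemma A.3, at most $(r+1)^j-1$ of its iterations contain an active one. Including the removed iterations, $J_j$ contributes at most $3kDG(r+1)^j$ iterations.

Each iteration has at most $M$ active nodes, so the total is at most

$$M\big(DG+3k^2DG(r+1)^k\big)\le4M^3D\,G\,(r+1)^k .$$

Both $4M^3D$ and $r+1$ are $O(M^4\log(T/\theta))$. ∎

### A.3 Lower bound in the non-convex case

**Proof of Theorem 4.2.** Set

$$\theta=\frac1{7T^6K\eta_{\max}},\qquad N'=\min\{N_\theta,T^2\},\qquad d_0=\min\Big\{N',\frac{\sqrt{N'K\Delta}}{\sigma}\Big\},$$

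$$d=\lceil2d_0+4\log T\rceil,\qquad \rho=\min\Big\{1,\frac{K\Delta}{d\sigma^2}\Big\},\qquad \varepsilon^2=\frac{K\Delta}{1824\,d},\qquad\lambda=\frac{152\,\varepsilon}K ,$$

with $d_0=N'$ and $\rho=1$ if $\sigma=0$. Since $N'\ge G\log^2T$ and $\sigma^2\le K\Delta G$, we have $d_0\ge\log T$. It follows that

$$d\le7d_0,\qquad N'\rho\le d_0,\qquad \rho\ge\frac1{dG}\ge\frac1{7T^3}.$$

*The problem.* Let $x_0=0$ and $f(x)=\varepsilon\lambda F(x/\lambda)$. Use the oracle of Arjevani et al.:

$$g_l(x,z)=\nabla_lf(x)\Big(1+\mathbf 1\{l>\operatorname{prog}_{1/4}(x/\lambda)\}\Big(\frac z\rho-1\Big)\Big),\qquad z\sim\text{Bernoulli}(\rho).$$

By (F1), $f$ is $K$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f\|^2\le529d\varepsilon^2\le K\Delta$. The oracle is unbiased. By (F2), at most one coordinate is random, so the variance is at most $529\varepsilon^2(1-\rho)/\rho\le\sigma^2$. The second moment is then at most $\sigma^2+K\Delta$.

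*Levels.* Call an active node *successful* if it draws $z=1$. Let $\ell(v)$ be the largest number of successful nodes on a strong path ending at $v$, not counting $v$ itself.

Fix peer choices for which Lemma 4.1 holds. There are at most $MT\le T^2$ active nodes in total, so each $v$ has at most $N'$ active strong ancestors. Their draws are independent of the peer choices. The exponential Markov inequality gives

$$\mathbb P(\ell(v)\ge d)\le e^{(e-1)N'\rho-d}\le T^{-4}.$$

With overall probability at least $1-3T^{-2}\ge1-1/T$, every node therefore has $\ell(v)<d$.

*Weak edges reveal no coordinate.* All vectors $x_t^i$ and $y_t^i$ have sup-norm at most $B=23T\eta_{\max}\varepsilon/\rho$. Our choice of $\theta$ gives

$$TM\theta B\le23\varepsilon/K\le\lambda/4.$$

We claim that at a node $v$ at time $t$, all coordinates of $x_v$ beyond $\ell(v)$ have absolute value at most $tM\theta B$. This is clear for $t=0$.

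Suppose it holds at a node $u$ at time $t$. Then $\operatorname{prog}_{1/4}(x_u/\lambda)\le\ell(u)$. If $u$ is active, (F2) and the definition of the oracle show that $g_u$ vanishes beyond coordinate $\ell(u)+z_u$. Since $H_u$ is diagonal, $y_u$ agrees with $x_u$ beyond that coordinate. The same is true for an idle node, with $z_u=0$.

Now let $v$ be a node at time $t+1$. Each strong parent $u$ has $\ell(u)+z_u\le\ell(v)$. The strong parents therefore contribute at most $tM\theta B$ in total to any coordinate beyond $\ell(v)$. The other parents contribute at most $M\theta B$. This proves the claim.

*Conclusion.* Every model, and hence every point $x$ of the convex hull, has $|x_d|\le\lambda/4$. By (F3),

$$\|\nabla f(x)\|^2>\varepsilon^2\ge\frac{K\Delta}{7\cdot1824\,d_0}=\frac1{7\cdot1824}\max\Big\{\frac{K\Delta}{N'},\ \sigma\sqrt{\frac{K\Delta}{N'}}\Big\}.$$

Finally, $N'\le N_\theta\le N$ for a suitable universal $C$. ∎

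### A.4 Convergence in the non-convex case

**Proof of Theorem 4.3.** In this proof, all constants depend only on $M$.

Choose $j$ with $\tau_{j+1}/\tau_j=G$. Let $\mathcal A$ be the set of workers of class at most $j$, and let $W_t$ be their total weight. We use only the first $\tau_{j+1}-1$ iterations. No other worker is active in them, so $W_t$ does not increase. They contain at least $G-1$ *windows* of $\tau_j$ iterations, which we group into *blocks* of $M$ windows.

*Step 1: mixing.* At the start $s$ of a block, let $h$ be the heaviest worker in $\mathcal A$, and color its weight red. Call a worker red if it holds red weight. Call the block *good* if each iteration with an active red worker turns a new member of $\mathcal A$ red, until all members are red.

This takes at most $M-1$ such iterations, and the block contains at least $M$ of them because $h$ is active in every window. By (3), a block is good with probability at least $(3M)^{-M}$, whatever happened before.

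In a good block, call the first time $t$ at which all of $\mathcal A$ is red a *pivot*. Each member then holds red weight at least $\delta W_s$, where $\delta=2^{-M}/M$. So for all $i\in\mathcal A$:

- **(a)** $w_t^i\ge\delta W_t$;
- **(b)** the backward chain from $(i,t)$ passes through $(h,s)$ with probability at least $\delta$.

List the pivots as $s_1\le\dots\le s_p$, and add $s_0=0$, which also satisfies (a). For a suitable integer $L=\Theta(\log T)$, the following holds with probability at least $1-T^{-2}$. Consecutive entries of the list are at most $L\tau_j$ iterations apart, and at least $G-L$ full windows precede $s_p$.

If $G\le2L$, the theorem already follows from $\|\nabla f(x_0)\|^2\le2K\Delta$. Assume therefore that $G>2L$.

Let $v$ be a node of $\mathcal A$ at time $s_p$, and write $\Pi=\Pi_v$. Its paths stay in $\mathcal A$. For an active node $u$ before time $s_p$, let $\pi_u$ be the $\Pi$-probability of visiting $u$. Every path makes a step in every window, so

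$$A:=\sum_u\pi_u\ge G/2 .$$

*Step 2: few steps between pivots.* A worker of class $j$ is active at most $L$ times in $L\tau_j$ iterations. Apply Lemma A.1, Markov's inequality and a union bound over starting nodes. With probability at least $1-T^{-2}$ over the peers, a token started at any node satisfies

$$\mathbb E\big[e^{n/(4M)}\mid\text{peers}\big]\le T^4e^{2L+1},$$

where $n$ counts its steps in the next $L\tau_j$ iterations, truncated at $T$.

A worker of class $j$ is halved at most $L$ times between $s_{q-1}$ and $s_q$. By (a), $W_{s_q}\ge2^{-L}\delta W_{s_{q-1}}$. Using (a) again, $w^i_{s_q}\ge\delta^22^{-L}W_{s_{q-1}}$ for all $i\in\mathcal A$.

Let $n_q$ count the steps in the segment $[s_{q-1},s_q)$. Conditioning on the token's position at time $s_q$ gives

$$\Pi(n_q>n^*)\le\delta^{-2}\,2^L\,T^4e^{2L+1}\,e^{-n^*/(4M)}\le T^{-5} \tag{6}$$

for a suitable $n^*=O(\log T)$. From now on, fix peer choices satisfying the conclusions of Steps 1 and 2.

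*Step 3: variance along the path.* Regard all gradients as fixed. Let $Y_q$ be the sum of the gradients $g_u$ over the steps of the path in segment $q$, and let $Y=\sum_qY_q$. Write $\operatorname{Var}_\Pi Y=\mathbb E_\Pi\|Y-\mathbb E_\Pi Y\|^2$.

Let $q<q'$ and $\beta=(1-\delta)^{q'-q-1}$. By (b), the backward transition from time $s_{q'-1}$ to time $s_q$ can be generated using a coin that is independent of the later path. With probability $1-\beta$, the coin selects a distribution that does not depend on the starting state. That outcome contributes nothing to the covariance of $Y_q$ and $Y_{q'}$. By Cauchy–Schwarz, the other outcome contributes at most $\sqrt{\beta\operatorname{Var}_\Pi Y_q\operatorname{Var}_\Pi Y_{q'}}$.

Summing the geometric series, and then using Cauchy–Schwarz within each segment together with (6) and $n_q\le T$, we get

$$\operatorname{Var}_\Pi Y\le C\sum_q\mathbb E_\Pi\|Y_q\|^2\le Cn^*\sum_u\pi_u\|g_u\|^2+CT^{-4}\sum_u\|g_u\|^2. \tag{7}$$

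*Step 4: descent.* Let $X_t$ be the node of the path at time $t$. By (1), $x_{X_{t+1}}=\mathbb E_\Pi[y_{X_t}\mid X_{t+1}]$. Smoothness then gives

$$\mathbb E_\Pi f(x_{X_{t+1}})\le\mathbb E_\Pi f(y_{X_t})+\frac K2\,\mathbb E_\Pi\|y_{X_t}-x_{X_{t+1}}\|^2 .$$

The vectors $y_{X_t}-x_{X_{t+1}}$ are martingale differences for the backward chain, and they sum to $x_0-x_v-\eta Y$. Their second moments therefore sum to $\eta^2\operatorname{Var}_\Pi Y$. Summing over $t$,

$$f(x_v)\le f(x_0)+\sum_u\pi_u\big(f(y_u)-f(x_u)\big)+\frac{K\eta^2}2\operatorname{Var}_\Pi Y .$$

Now take expectations over the samples, which are independent of the $\pi_u$. We have

$$\mathbb E[f(y_u)-f(x_u)]\le-\eta\,\mathbb E\|\nabla f(x_u)\|^2+\frac{K\eta^2}2\,\mathbb E\|g_u\|^2 .$$

Also $\mathbb E\|g_u\|^2\le\mathbb E\|\nabla f(x_u)\|^2+\sigma^2$ and $\sum_u\mathbb E\|g_u\|^2\le T^2S^2$. Together with (7), this gives a constant $C_1\ge1$ such that

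$$(\eta-C_1K\eta^2\log T)\sum_u\pi_u\,\mathbb E\|\nabla f(x_u)\|^2\le\Delta+C_1K\eta^2\Big(A\sigma^2\log T+\frac{S^2}{T^2}\Big).$$

Choose

$$\eta=\min\Big\{\frac1{2C_1K\log T},\ \sqrt{\frac{\Delta}{K\sigma^2G\log T}}\Big\},$$

divide by $\eta A/2$, and use $A\ge G/2$. This gives the stated bound for a weighted average of squared gradient norms, and hence for their minimum.

The excluded peer choices have probability at most $2T^{-2}$. On them, the minimum is at most $\|\nabla f(x_0)\|^2\le S^2$. ∎

### A.5 Proofs for other local optimizers

**Proof of Theorem 4.5.** The sequential algorithm first draws all peer choices. If the conclusion of Lemma 4.1 fails, it outputs $x_0$.

Otherwise, it computes only $(i,t)$ and its strong ancestors, in order of time. In each merge, it transfers the coefficients of the weak edges to the edge with the largest coefficient. That edge is strong, since $1/M\ge\theta$. The algorithm makes at most $N_\theta$ oracle calls.

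Couple this computation with the true run by sharing the samples, the local randomness and the uniform variables used for rounding. As long as the two agree, each merged coordinate differs before rounding by at most $M\theta2^b$ times the smallest spacing. The rounded values then differ with probability at most $M\theta2^b$.

There are at most $MTd$ roundings. The outputs therefore differ with probability at most $M^2Td\,\theta2^b+2T^{-2}\le2/T$. ∎

**Proof of Theorem 4.6.** Assume the run is fair, and let $\mu_j$ be the smallest weight ever held by a worker of class $j$. Class $k$ is active at most $G$ times, so $\mu_k\ge2^{-G}/M$.

Let $j<k$. Within the last $D\tau_{j+1}$ iterations, a worker of class $j$ has either received weight at least $\mu_{j+1}/2$ from class $j+1$, or started with weight $1/M\ge\mu_{j+1}$. It has since been halved at most $DG+1$ times. Hence $\mu_j\ge2^{-DG-2}\mu_{j+1}$, and every node $v$ satisfies

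$$\log(1/w_v)\le\log M+3(k+1)DG .$$

Let $n$ count all steps of a token started at a uniformly random worker at time $0$. Apply Lemma A.1 with a worker of class $k$, followed by Markov's inequality. With probability at least $1-T^{-2}$,

$$\mathbb E\big[e^{n/(4M)}\mid\text{peers}\big]\le T^2e^{2G+1}.$$

Let $\bar n_v$ be the expected number of steps before $v$ under $\Pi_v$. By Jensen's inequality, $w_v\,e^{\bar n_v/(4M)}\le T^2e^{2G+1}$ for all nodes $v$ simultaneously. Therefore

$$\bar n_v\le4M\big(2G+1+2\log T+\log(1/w_v)\big)=O\big((k+1)M^2G\log T\big).$$

By (4), $\|x_v-x_0\|\le R\,\bar n_v$. ∎
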